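# Modified MeanShift++: A Corrected Termination Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanShift++ (MS++) clusters data by repeatedly moving each point to the mean of the points in nearby grid cells. Kumar, Das, and Mallipeddi (2023) state that a modified MS++ stops after finitely many iterations at a local minimum of a kernel objective. We show that this is false as stated, already for three points in the plane, and give a short proof of a corrected statement. If the objective is formed from the output points and the tolerance is small enough, the conclusion holds for their algorithm on almost every dataset. It holds on every dataset, in every dimension, after a small repair of the boundary step. The proof applies the variance identity to two consecutive iterations and uses no outside result. Counterexamples show that the corrections cannot be omitted.

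## Introduction

Mean shift (Cheng 1995) finds clusters by iterated local averaging. In its *non-blurring* form, a query point moves through fixed data. In its *blurring* form, the data points themselves move. MS++ (Jang and Jiang 2021) is a blurring method that gains speed by averaging over blocks of grid cells instead of balls.

Kumar, Das, and Mallipeddi (2023), hereafter KDM, add a step that handles points on cell boundaries. Their Theorem 6 claims finite termination at a local minimum of the objective in their Eqn. (9). It follows five lemmas and two propositions on smoothness, directional derivatives, and descent. We have not seen the supplement containing their proofs, so our comments concern the published statements. These parallel the analysis of Huang, Fu, and Sidiropoulos (2018) for non-blurring mean shift with balls. With grid windows, however, that descent property fails.

Finite termination is known for several related methods. Yamasaki and Tanaka (2024) prove it for blurring mean shift with balls, and Kumar et al. (2022) state it for GridShift, which updates cells sequentially. Blurring with balls is also the Hegselmann–Krause model of opinion dynamics, where two approaches are standard:

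i) The first invokes a convergence theorem for products of stochastic matrices (Lorenz 2005; Moreau 2005; Hendrickx and Blondel 2006), and then shows that the limit is reached (see Proskurnikov and Tempo 2018). This also yields the symmetric case of our Lemma 2, which we do not claim as a new statement. Most of the work is then inside the cited theorem.

ii) The second combines a well-chosen projection, a count of mergers, and an energy inequality (Bhattacharyya et al. 2013). It gives a polynomial time bound, but its energy is tied to Euclidean balls.

Our proof needs none of these tools. Its closest ancestor is the one-dimensional argument of Bhattacharyya et al. (2013, Lemmas 3.2 and 3.4), which follows the leftmost unfrozen point for two steps and allows some one-sided neighborhoods. We take the two-step idea from there, and the shrinking of an enclosing convex set from Cheng (1995). Using the variance identity removes both the ordering of the line and the case analysis.

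**Illustrative Example** Take unit cells and the points $a=(2,-1)$, $b=(-1,2)$, and $p=(\frac12,\frac12)$. No two lie in neighboring cells, so ordinary MS++ moves nothing. KDM's boundary step averages $p$ with $a$ and $b$, and leaves $a$ and $b$ alone. Since $p$ is already the mean of the three, this step moves nothing either. Yet the objective equals $16$ at $a$ and tends to $12.5$ as $a$ is approached from the left. The failure does not depend on the tolerance, on when the boundary step is used, or on whether the data are blurred.

Theorem 6 of KDM therefore cannot be proved as stated. We offer the following instead:

- We prove its conclusion, for small tolerance and the objective of the output points, on almost every dataset.
- We extend this to every dataset by making the boundary step symmetric and applying it when the iteration stalls. In dimension one, symmetry is not needed.
- We show by examples why each correction is required.

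## Background and Notations

### Kernel Objective

Let $X_1,\dots,X_M\in\mathbb R^d$ be the dataset, $h>0$ the cell side, and $w=2h\sqrt d$. Norms are Euclidean and floors act coordinatewise. The *cell* of $x$ is $\lfloor x/h\rfloor$, and its *window* is

$$W(x)=h\lfloor x/h\rfloor+[-h,2h)^d .$$

Thus $z\in W(x)$ exactly when $\lfloor z/h\rfloor-\lfloor x/h\rfloor\in\{-1,0,1\}^d$. This relation is symmetric, and

$$\|z-x\|\le h\ \Longrightarrow\ z\in W(x). \tag{1}$$

The objective of KDM, formed from points $x_1,\dots,x_M$, is

$$f(z)=\sum_{j=1}^M\phi(z,x_j),\qquad 
\phi(z,x)=\begin{cases}\|z-x\|^2,& z\in W(x),\\ w^2,&\text{otherwise.}\end{cases} \tag{2}$$

### MeanShift++ with a Boundary Step

For the current points, define

$$\mathcal F_i=\{j: x_j\in W(x_i)\},\qquad 
\mathcal K_i=\{j:\max\,(x_j/h-\lfloor x_i/h\rfloor)=2\},$$

where the maximum is over coordinates. Closing a window adds only its upper faces, so

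$$x_i\in\overline{W(x_j)}\ \Longrightarrow\ i\in\mathcal F_j\cup\mathcal K_j. \tag{3}$$

Write $D(x,y)=\sum_i\|y_i-x_i\|$. Without its hash tables, the algorithm of KDM is as follows.

> **Algorithm 1: Modified MeanShift++**
>
> Set $x_i\leftarrow X_i$ for all $i$.
>
> **repeat**
>
> 1. For all $i$, let $y_i$ be the mean of the $x_j$ with $j\in\mathcal F_i$.
> 2. If the trigger holds, replace every $y_i$ by the mean of the $x_j$ with $j\in\mathcal F_i\cup\mathcal K_i$.
> 3. Set $\Delta\leftarrow D(x,y)$ and $x\leftarrow y$.
>
> **until** $\Delta<\eta$

We have corrected two misprints. KDM end their loop with "until $\ge\eta$", which never stops on a single data point. We read "while $\ge\eta$", as in Jang and Jiang (2021). We also read the denominator term $|\mathcal K_j|$ in their Step 6 as $|\mathcal K_i|$.

Their *printed trigger* is $D(x,y)\ge\eta$. Their discussion instead motivates the boundary step by a stall of the ordinary step, which suggests the *stall trigger* $D(x,y)<\eta$. We treat both. The *exact run* is the run in which "$<\eta$" is replaced by "$=0$" and "$\ge\eta$" by "$>0$".

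## Theoretical Analysis

Two lemmas suffice. *All proofs appear in the Supplementary Material at the end of this paper.* The first lemma recognizes local minima.

**Lemma 1.** *Suppose that $x_i=x_j$ whenever $i\in\mathcal F_j\cup\mathcal K_j$. Then every $x_i$ is a strict local minimum of (2).*

The second lemma does not involve the grid. Consider any process in which $x_i^{(t+1)}$ is the mean of the points $x_j^{(t)}$ with $j$ in some set $N_i^{(t)}\subseteq\{1,\dots,M\}$. Call $i$ *active* at time $t$ if $x_j^{(t)}\ne x_i^{(t)}$ for some $j\in N_i^{(t)}$. A point whose index is inactive does not move.

**Lemma 2.** *Suppose there is a point $o\in\mathbb R^d$ such that, for all $t,i,j$:*

*(A) if $\|x_i^{(t)}-x_j^{(t)}\|\le h$, then $j\in N_i^{(t)}$;*

*(B) if $j\in N_i^{(t)}$ and $x_j^{(t)}$ is strictly farther from $o$ than $x_i^{(t)}$, then $i\in N_j^{(t)}$.*

*Then from some time on, no index is active.*

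Condition (B) holds for every $o$ if the neighbor relation is symmetric. The idea is that an active point, traced back two steps, averages points more than $h$ apart. It therefore lands well inside any ball that contained those points.

## Modified MeanShift++

The illustrative example fails because $p$ sees $a$ while $a$ does not see $p$. The repair is to use

$$\mathcal K_i^*=\{j: j\in\mathcal K_i\text{ or }i\in\mathcal K_j\}.$$

We can now state the corrected form of KDM's Theorem 6.

**Theorem 3.** *Consider Algorithm 1 in any of the following settings.*

| Setting | Boundary sets | Trigger | Datasets |
|---|---|---|---|
| (a) | $\mathcal K_i$ | either | all outside a Lebesgue null set, any $d$ |
| (b) | $\mathcal K_i$ | stall | all, $d=1$ |
| (c) | $\mathcal K_i^*$ | stall | all, any $d$ |

*The algorithm stops after finitely many iterations for every $\eta>0$, and so does the exact run. Every output point of the exact run is a strict local minimum of the objective (2) formed from the output points. The same holds for $0<\eta\le\eta_0$, where $\eta_0>0$ depends on the dataset and $h$.*

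## Counterexamples and Analysis

The following propositions are not used in proving Theorem 3. They explain its hypotheses, beginning with the exceptional datasets in setting (a).

**Proposition 1.** *With the sets $\mathcal K_i$ and $d=2$, there is a dataset that neither step moves and that contains a point which is not a local minimum. With the stall trigger, there is also one on which the algorithm never stops for small $\eta$. With the printed trigger, local minimality can fail for $d=1$, even with the sets $\mathcal K_i^*$.*

One might prefer to form the objective from the input data, or to use the non-blurring iteration described by KDM's Eqn. (14). Discarding a null set rescues neither reading.

**Proposition 2.** *(i) On a nonempty open set of datasets with $d=1$, the output for small $\eta$ is not a local minimum of the objective formed from the input.*

*(ii) On a nonempty open set of datasets with $d=3$, the non-blurring iteration started at one of the data points enters a cycle of length two.*

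Part (ii) also refutes the strict descent asserted in KDM's Lemma 5. A similar geometry produces cycles for $\ell_\infty$ neighborhoods in Proskurnikov and Zabarianska (2026, Example 2). Finally, no single positive tolerance works for all datasets.

**Proposition 3.** *For every $\eta>0$, there is a nonempty open set of planar datasets on which some output point is not a local minimum of the objective formed from the output.*

## Conclusion

The termination theorem for modified MS++ is false as published. For the objective of the output points and a small enough tolerance, it holds almost everywhere, and it holds everywhere with a symmetric boundary step applied at a stall. Termination needs only that close points are neighbors and that outward links are reciprocated. Our argument does not give a polynomial bound on the number of iterations, which we leave for future work.

## Supplementary Material

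### Proof of the Main Result

**Proof of Lemma 1.** Fix $i$. If $x_j\neq x_i$, then $x_i\notin\overline{W(x_j)}$ by (3), so $\phi(z,x_j)=w^2$ near $x_i$. If $x_j=x_i$, then $\phi(z,x_j)=\|z-x_i\|^2$ near $x_i$ by (1). Hence $f(z)=m\|z-x_i\|^2+(M-m)w^2$ near $x_i$, for some $m\ge1$. ∎

**Proof of Lemma 2.** Take $o$ as the origin. Let $I$ be the set of indices that are active infinitely often, and suppose $I\ne\emptyset$. After discarding finitely many steps, no index outside $I$ is ever active. Put

$$R_t=\max_{i\in I}\|x_i^{(t)}\|^2 .$$

By (B), a neighbor of $i$ that lies farther out than $i$ is active, and so belongs to $I$. Therefore

$$\|x_j^{(t)}\|^2\le R_t\qquad\text{for all } i\in I,\ j\in N_i^{(t)}. \tag{4}$$

By convexity, $R_{t+1}\le R_t$.

Let $i\in I$ be active at time $t+1$, and let $S=\bigcup_{j\in N_i^{(t+1)}}N_j^{(t)}$. Expanding two averaging steps gives

$$x_i^{(t+2)}=\sum_{k\in S}\lambda_kx_k^{(t)},\qquad \sum_{k\in S}\lambda_k=1,\qquad\lambda_k\ge M^{-2}.$$

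The points $x_k^{(t)}$ with $k\in S$ have two properties.

- *Each has squared norm at most $R_t$.* Let $k\in N_j^{(t)}$ with $j\in N_i^{(t+1)}$. If $j\in I$, apply (4) at time $t$. Otherwise $j$ is inactive, so $x_k^{(t)}=x_j^{(t+1)}$, and we apply (4) at time $t+1$.
- *Two of them are more than $h$ apart.* Otherwise, by (A), every $j\in N_i^{(t+1)}$ lies in $S$ and has $N_j^{(t)}=S$. All these indices, including $i$, would then share one position at time $t+1$, and $i$ would be inactive.

The variance identity now yields

$$\|x_i^{(t+2)}\|^2=\sum_k\lambda_k\|x_k^{(t)}\|^2-\sum_{k<l}\lambda_k\lambda_l\|x_k^{(t)}-x_l^{(t)}\|^2\le R_t-\frac{h^2}{M^4}. \tag{5}$$

Fix any time $T$. By (5), each active step after time $T$ ends at squared norm at most $R_T-h^2/M^4$. Every $i\in I$ takes such a step, and inactive steps do not move it. Hence $R_t\le R_T-h^2/M^4$ for all large $t$. Repeating this makes $R_t$ negative, a contradiction. So $I$ is empty. ∎

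**Proof of Theorem 3.** Let the loop run forever, ignoring the stopping test, and let $N_i^{(t)}$ be the set whose mean becomes $x_i^{(t+1)}$. It contains $\mathcal F_i$, so (A) follows from (1). We check (B) in each setting.

(a) Exclude the datasets for which some convex combination of the $X_i$ with rational coefficients has a coordinate in $h\mathbb Z$. They form countably many hyperplanes in $\mathbb R^{Md}$, hence a null set. Every iterate is a rational convex combination of the $X_i$, and $j\in\mathcal K_i$ forces a coordinate of $x_j$ into $h\mathbb Z$. So all $\mathcal K_i$ stay empty, and the neighbor relation is symmetric.

(b) Take $o=\max_iX_i$, which no iterate exceeds. If $j\in\mathcal K_i$, then $x_i<x_j\le o$. A neighbor farther from $o$ must therefore come from $\mathcal F_i$, and that relation is symmetric.

(c) The neighbor relation is symmetric by definition.

By Lemma 2, eventually nothing moves, so the stopping test is met. This holds for every $\eta>0$ and for the exact run.

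The last iteration of the exact run changes nothing, so the continued loop repeats it forever. By Lemma 2, no index is active in it. Since $\mathcal F_i\subseteq N_i$, Step 1 moves nothing, and so Step 2 is executed in settings (b) and (c). In all three settings, then, $N_i\supseteq\mathcal F_i\cup\mathcal K_i$, and Lemma 1 applies.

Finally, the exact run evaluates $D$ finitely often. Let $\eta_0$ be the least positive value it obtains, or $1$ if there is none. For $0<\eta\le\eta_0$, every test has the same outcome as in the exact run, so the two runs coincide. ∎

### Verification of the Counterexamples

**Proof of Proposition 1.** In the illustrative example, $h=1$ and $w^2=8$. The cells $(2,-1)$, $(-1,2)$, $(0,0)$ are pairwise non-neighboring. We have $\max(a-\lfloor p\rfloor)=2$, $\max(p-\lfloor a\rfloor)=\frac32$, and $\max(b-\lfloor a\rfloor)=3$, and likewise with $a$ and $b$ exchanged. So the boundary sets of $a$ and $b$ are empty, and that of $p$ is $\{a,b\}$. Since $(a+b+p)/3=p$, nothing moves. However, $f(a)=16$, while

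$$f(2-\varepsilon,-1)=\varepsilon^2+(\tfrac32-\varepsilon)^2+\tfrac94+8\longrightarrow12.5\qquad(\varepsilon\downarrow0).$$

For non-termination, let $h=16$. Take $a=(32,-17)$, two copies of $b=(-23,16)$, and two copies of $p=(2,1)$, and put $q=(12,-5)$. The cells of $a,b,p,q$ are $(2,-2)$, $(-2,1)$, $(0,0)$, $(0,-1)$. Whether the last two data points are at $p$ or at $q$, Step 1 stalls and the boundary sets of $a$ and $b$ are empty. The boundary set at $p$ consists of $a$. The one at $q$ consists of $a$ and both copies of $b$. Since

$$(2p+a)/3=q,\qquad(2q+a+2b)/5=p,$$

the run alternates forever when $\eta\le1$.

For the printed trigger, take $h=1$ and the data $\frac12,2$. Step 1 moves nothing, Step 2 is skipped, and the run stops. But $f(2)=4$, while $f(2-\varepsilon)\to\frac94$ as $\varepsilon\downarrow0$. ∎

In the remaining examples, no data point or iterate has a coordinate in $h\mathbb Z$. The boundary sets are therefore empty, and small perturbations of the data preserve the cells visited and the conclusions.

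**Proof of Proposition 2.** (i) With $h=10$ and $\eta\le1$, the run is

$$(9,19,23)\mapsto(14,17,21)\mapsto(\tfrac{52}3,\tfrac{52}3,\tfrac{52}3).$$

On the interval $(10,20)$, the objective formed from the input is $\sum_i(z-X_i)^2$. Its only critical point is $17\ne\frac{52}3$.

(ii) Let $h=5$. Take the seven points $e=(1,1,1)$ and $\pm u_1,\pm u_2,\pm u_3$, where the $u_k$ are the coordinate permutations of $(6,-4,-4)$. Note that $u_1+u_2+u_3=-2e$. The window of any $z\in[0,5)^3$ contains exactly $e,u_1,u_2,u_3$, whose mean is $-e/4$. The window of any $z\in[-5,0)^3$ contains exactly $e,-u_1,-u_2,-u_3$, whose mean is $3e/4$. Hence

$$e\mapsto-e/4\mapsto3e/4\mapsto-e/4\mapsto\cdots.\qquad∎$$

**Proof of Proposition 3.** Let $h=1$ and $0<\varepsilon<\min(1/3,\eta/6)$. Take the points $(1-\varepsilon,1+3\varepsilon)$, $(1+3\varepsilon,1-\varepsilon)$, and $(\frac52,\frac52)$. The first two move to $(1+\varepsilon,1+\varepsilon)$ and the third stays. The total displacement is $4\sqrt2\,\varepsilon<\eta$, so the run stops. Near the third output point, all three terms of (2) are now quadratic. That point is not the mean of the three, so the gradient there is nonzero. ∎
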